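\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Credible dividend restrictions and voluntary capital injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The owner of an insurance company may inject capital at a proportional cost $k>1$, but needs the consent of a regulator to pay dividends. The regulator minimizes the probability of bankruptcy, possibly discounted. Neither party can commit, so we call a payment plan \emph{credible} if neither of them ever prefers that all payments stop for good. For a surplus driven by a Wiener process with positive drift, and allowing arbitrary history-dependent plans, we find an explicit cost $k^{**}$ that separates two regimes:
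(i) If $k<k^{**}$, then some credible plans are safer than a dividend ban, and the least bankruptcy probability decays in the initial surplus with the same exponent as if the regulator could commit.
(ii) If $k\geq k^{**}$, then the only credible plan is a permanent ban without capital injection and the company is worthless, although commitment would give a strictly larger exponent.
The cost $k^{**}$ lies strictly above the L{\o}kka--Zervos threshold, beyond which an unregulated owner does not rescue the company.
\end{abstract}

\section{Introduction}
Risk theory has two classical criteria: the probability of ruin and De Finetti's expected discounted dividends. In a regulated company both are in use, the first by the regulator and the second by the owner. Each party also controls something that the other wants. The regulator can block dividends, and the owner can supply new capital.

For a Wiener process with drift, L{\o}kka and Zervos \cite{LZ} showed that an unregulated owner rescues the company forever if the proportional cost $k$ of capital injection is below a threshold $k^*$, and never if it is above. Lindensj\"o and Lindskog \cite{LL} added a dividend payout barrier of the type introduced in \cite{Paulsen}. They found that regulation can defeat its purpose: when $k<k^*$, a high enough barrier makes the owner give up a company that would otherwise have survived. Capital is injected only against the prospect of dividends, so the regulator has a reason to promise them.

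In \cite{LL} the barrier is fixed once and for all. Yet once the capital has been paid in, a regulator who cares about solvency would like to withdraw the promise. Supervisors do have such discretion: in 2020 European banks and insurers were urged to suspend dividends, including those that met their capital requirements. An owner who foresees this may inject nothing. We therefore ask when a regulator can be trusted to allow dividends, and how much safety is lost by the lack of commitment.

We answer these questions in the model of \cite{LL}, with a regulator who minimizes the discounted or undiscounted probability of bankruptcy. A plan is called credible if neither party ever prefers a permanent stop to all payments. The main contribution is a second explicit threshold $k^{**}>k^*$. Below it the lack of commitment costs nothing at the level of the exponential decay rate of the bankruptcy probability. At and above it no credible plan contains any payment, however large the initial surplus. Both the decay rate and the asymptotic company value per unit of surplus are thus discontinuous at $k^{**}$. We do not compute the least bankruptcy probability itself for $k^*<k<k^{**}$.

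Earlier work is discussed in Section \ref{s:lit} and the problem is stated in Section \ref{s:setup}. Section \ref{s:aux} treats two auxiliary problems. They are combined in Section \ref{s:main}, which contains the main result, Theorem \ref{t:main}, and a numerical illustration. Section \ref{s:concl} concludes.

\subsection{Previous literature}\label{s:lit}
The dividend problems with absorption and with reflection at zero go back to \cite{SLG}. The alternative of \cite{LZ} has been extended in many directions; see \cite{GMRR} for a recent version and further references. Recent papers on regulated companies compare fixed designs of payout restrictions and liquidation rules \cite{AWZ}, solve the owner's problem under Basel III constraints \cite{BCLW}, or study state-contingent dividend taxes and bans \cite{FMR}. In these papers, as in \cite{LL,Paulsen}, the owner faces a given rule. A time-inconsistent dividend problem with a ruin penalty and a single decision maker is studied in \cite{ST}. Bank supervisors without commitment appear in \cite{KS,MPS}, where the temptation is to be too lenient. The opposite temptation, to exploit an investment that has already been made, is familiar from the regulation of utilities \cite{SW}.

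Our notion of credibility is that of a self-enforcing contract \cite{TW,Koch}, which rests on punishment by the worst equilibrium \cite{Abreu}. In discrete-time exchange economies, conditions under which only autarky is self-enforcing are given in \cite{AJ}. The closest continuous-time work is \cite{MZ}, in whose example with two-sided limited commitment autarky is never optimal. In these models income is exogenous. Here the payments move the surplus, and with it both the regulator's outside option and the time at which the relationship ends. We know of no earlier solution of this problem.

Two ideas in the proof are borrowed. Participation constraints are handled by non-decreasing weights, as in \cite{MM,MZ}. Compactly supported subsolutions are built from complex exponents, as in the theory of spreading speeds \cite{AW}. The main new device is the change of variables \eqref{e:AB}, under which a criterion derived for infinitesimal payments applies to payments of any size.

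\section{Problem formulation and preliminaries}\label{s:setup}
Let $W$ be a Wiener process and $(\F_t)$ its augmented natural filtration, so that all martingales are continuous. Fix $\mu,\sigma,\alpha>0$, $\rho\geq0$ and $k>1$. Given accumulated injections $C$ and dividends $D$, the surplus and the bankruptcy time are
\[
X_t=x+\xi_t+C_t-D_t,\qquad \xi_t:=\mu t+\sigma W_t,\qquad \tau:=\inf\{t\geq0:X_t<0\}.
\]
A \emph{plan} from $x\geq0$ is a pair $(C,D)$ of non-decreasing right-continuous adapted processes such that $C_{0-}=D_{0-}=0$, $\Delta D_t\leq X_{t-}+\Delta C_t$ for $t\le\tau$, and $\E\int_{[0,\tau]}e^{-\alpha t}dC_t<\infty$. Thus $X\geq0$ on $[0,\tau]$, and $X_\tau=0$ if $\tau<\infty$. Payments after $\tau$ are ignored. The phrase ``$t\leq\tau$'' always includes the instant $t=0-$ that precedes any initial payment.

The owner's continuation value and the regulator's continuation loss are, for $t\leq\tau$,
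\[
U_t:=\E\Big(\int_{(t,\tau]}e^{-\alpha(s-t)}(dD_s-k\,dC_s)\,\Big|\,\F_t\Big),\qquad
P_t:=\E\big(e^{-\rho(\tau-t)}\one_{\{\tau<\infty\}}\,\big|\,\F_t\big).
\]
The company value is $U_{0-}$. For $\rho=0$, the loss $P_0$ is the ruin probability.

Put $\varphi(z):=\mu z+\frac12\sigma^2z^2$. Let $r_2<0<r_1$ be the roots of $\varphi=\alpha$, and let $-R$ be the negative root of $\varphi=\rho$. The plan $C=D=0$ is called \emph{the ban}. Under it $U_t=0$ and $P_t=e^{-RX_t}$.

\begin{defi}\label{d:cred}
A plan is \emph{voluntary} if a.s.
\begin{equation}\label{e:O}
U_t\geq0\quad\text{for all }t\leq\tau.
\end{equation}
It is \emph{credible} if in addition a.s.
\begin{equation}\label{e:R}
P_t\leq e^{-RX_t}\quad\text{for all }t\leq\tau.
\end{equation}
\end{defi}

The main problem is to decide when there are credible plans other than the ban, and to study
\begin{equation}\label{e:problem}
\Psi(x):=\inf P_0,\qquad V(x):=\sup U_{0-},
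\end{equation}
where both extrema are over the credible plans from $x$. Two thresholds for $k$ will appear. The first is that of \cite{LZ,LL},
\[
k^*:=\frac{r_1-r_2}{r_1e^{r_1b^*}-r_2e^{r_2b^*}}>1,\qquad b^*:=\frac{\log(r_2^2/r_1^2)}{r_1-r_2}.
\]
The second is defined, with $\Gamma:=(0,r_1\wedge R)$, by
\begin{equation}\label{e:k2}
\log k^{**}:=\min_{\gamma\in\Gamma}I(\gamma),\qquad
I(\gamma):=\frac{\sigma^2R^2}{2}\int_0^1\frac{dm}{Q(\gamma,m)},
\end{equation}
where
\[
Q(\gamma,m):=\alpha m+\rho(1-m)-\varphi\big(\gamma-R(1-m)\big).
\]
Lemma \ref{l:ode} shows that $k^{**}$ is well defined.

\begin{rem}
Definition \ref{d:cred} expresses subgame perfection in the usual way. By refusing all further injections the owner secures at least $0$. By refusing all further dividends the regulator secures a loss of at most $e^{-RX_t}$. So any equilibrium outcome must satisfy \eqref{e:O} and \eqref{e:R}. Conversely, the two refusals are best replies to each other and give exactly these payoffs, so the threat of reverting to the ban deters deviations from a credible plan. As in \cite{TW,MZ}, we take the inequalities as the solution concept and do not specify an extensive form.
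\end{rem}

\subsection{Preliminaries}\label{s:prelim}
We write $dS\succeq dS'$ if, up to time $\tau$, the process $S-S'$ is the sum of a continuous local martingale and a non-decreasing process. The effect of a lump sum on a smooth function is obtained by integrating the effect of an infinitesimal payment. If $C$ and $D$ jump together, we let the injection come first. Under a voluntary plan $U$ is then non-negative throughout each lump sum.

For any plan, $e^{-\rho t}P_t$ is a martingale up to $\tau$, and
\begin{equation}\label{e:U}
dU_t=\alpha U_t\,dt+k\,dC_t-dD_t+dM_t,\qquad U_t\leq X_t+\mu/\alpha,
\end{equation}
where $M$ is a continuous local martingale. The inequality, and the integrability of the discounted dividends, follow by integrating $e^{-\alpha t}X_t$ by parts and using $X\geq0$ and $k>1$.

We use the following facts from \cite{LZ}; see also \cite[Lemmas 3.5, 6.2 and the proof of Theorem 4.1]{LL}. There is a level $b^{**}>0$ such that the \emph{double barrier strategy}, which reflects $X$ at $0$ and $b^{**}$, has $U_t=H(X_t)$ for a function $H\in C^2[0,\infty)$ with
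\begin{equation}\label{e:H}
1\leq H'\leq k=H'(0),\qquad \mu H'+\tfrac12\sigma^2H''\leq\alpha H,\qquad H(0)\geq0\iff k\leq k^*.
\end{equation}
By \eqref{e:U} and \eqref{e:H}, $H(0)+y\leq H(y)\leq y+\mu/\alpha$.

For $\ell>0$, $\nu\in\mathbb R$ and $Y_0\in[0,\ell]$ there are continuous non-decreasing adapted processes $L,K$, starting from $0$, such that
\begin{equation}\label{e:Y}
Y_t=Y_0+\xi_t-\nu t+L_t-K_t
\end{equation}
stays in $[0,\ell]$, $L$ increases only when $Y=0$, and $K$ only when $Y=\ell$ \cite{Harrison}. It\^o's formula for $Y^2$ and $(\ell-Y)^2$ bounds each of $K_t$ and $L_t$ by a multiple of $1+t$ plus a stochastic integral with bounded integrand. Hence they have all exponential moments, and their means are $O(1+t)$.

Finally, a plan from $x$ and a plan from $y$ can be \emph{concatenated} to a plan from $x+y$. One follows the first plan, treating $X-y$ as the surplus, until its bankruptcy time $\tau_1$, and then starts the second. For $t<\tau_1$ the strong Markov property of $W$ gives
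\begin{equation}\label{e:concat}
U_t=U^{1}_t+\E\big(e^{-\alpha(\tau_1-t)}\mid\F_t\big)U^{2}_{0-},\qquad P_t=P^{1}_tP^{2}_0,
\end{equation}
where the superscripts refer to the two plans. Concatenation therefore preserves voluntariness and credibility.

\section{Two auxiliary problems}\label{s:aux}
The first problem drops the regulator's constraint and gives the benchmark for $\Psi$. The second arises when all payments are small, and it produces $k^{**}$.

\subsection{The regulator can commit}
Let $\Psi^c(x)$ be the infimum of $P_0$ over the voluntary plans from $x$. Then $\Psi^c(x)\leq\Psi(x)\leq e^{-Rx}$. We need only qualitative information about $\Psi^c$. The next lemma is proved in the appendix.

\begin{lem}\label{l:commit}
Suppose $k>k^*$.
\begin{itemize}
\item[(I)] There are $c,\kappa>0$ such that every voluntary plan satisfies $P_t\geq c\,e^{-\kappa(X_t-U_t)}$ for all $t\leq\tau$.
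\item[(II)] For all $x\geq0$ and $\eta>0$ there are a voluntary plan from $x+\mu/\alpha$ and a constant $N\geq1$ such that $P_0\leq\Psi^c(x)+\eta$ and $P_t\leq Ne^{-RX_t}$ for all $t\leq\tau$.
\end{itemize}
\end{lem}

\begin{thm}\label{t:commit}
The limit $R^c=R^c(k):=\lim_{x\to\infty}-x^{-1}\log\Psi^c(x)$ exists in $(R,\infty]$. It is non-increasing in $k$, and finite for $k>k^*$.
\end{thm}

\begin{proof}
By \eqref{e:concat}, $-\log\Psi^c$ is superadditive. It is also non-negative, so by Fekete's lemma the limit exists and equals the supremum over $x>0$. A voluntary plan stays voluntary when $k$ is lowered, which gives the monotonicity. Finiteness follows from Lemma \ref{l:commit}(I).

It remains to show that $\Psi^c(1)<e^{-R}$. Choose $h>0$ with $ke^{\alpha-Rh}<e^{-R}$ and let $E:=\{\xi>-1\text{ on }[0,1],\ \xi_1>h\}$. Inject $\varepsilon$ at time $0$, pay the dividend $k\varepsilon e^\alpha/\mathbb P(E)$ at time $1$ on $E$, and make no other payments. For small $\varepsilon$ the dividend is at most $1$, the plan is voluntary, and
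\[
P_0\leq e^{-R(1+\varepsilon)}+Rk\varepsilon e^{\alpha-Rh}<e^{-R}.\qedhere
\]
\end{proof}

\subsection{Small payments}
We start with an informal motivation. A small payment at time $t$ has weight $e^{-\alpha t}$ for the owner and $Re^{-\rho t-RX_t}$ for the regulator. The ratio of these weights depends only on $X_t-vt$, where
\[
v:=(\alpha-\rho)/R.
\]
This suggests a corridor of width $\ell=\log(k)/R$ that moves at speed $v$, with injections at the bottom and dividends at the top. Promises cannot be kept after bankruptcy, so the payments have to shrink when the corridor is pushed down. If they are proportional to $e^{\gamma a}$, where $a$ is the position of the corridor, one is led to
\begin{gather}
\mathcal Af:=\tfrac12\sigma^2f''+(\mu-v)f'-(\alpha-\gamma v)f=0,\qquad f(0)=1,\quad f'(0)=\gamma-R,\label{e:ode}\\
f'(\ell)=\gamma f(\ell).\label{e:bc}
\end{gather}
For $\gamma\in\mathbb C$, let $f=f_\gamma$ be the solution of \eqref{e:ode}. The function $(\gamma,y)\mapsto f_\gamma(y)$ is entire.

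\begin{lem}\label{l:ode}
\begin{itemize}
\item[(I)] $Q>0$ on $\Gamma\times[0,1]$, and $I$ attains its minimum over $\Gamma$ at a point $\gamma^*$.
\item[(II)] Let $\gamma\in\Gamma$ and $\ell=I(\gamma)/R$. Then $f>0$ on $[0,\ell]$, and
\[
m:=\frac{f'+(R-\gamma)f}{Rf}
\]
satisfies $m(0)=0$, $m(\ell)=1$ and $m'>0$ on $[0,\ell]$. In particular \eqref{e:bc} holds.
\item[(III)] For each $k'<k^{**}$ close enough to $k^{**}$ there is a $\gamma$ with $\im\gamma>0$ such that \eqref{e:bc} holds with $\ell=\log(k')/R$. It can be chosen so that $\gamma\to\gamma^*$ as $k'\uparrow k^{**}$.
\end{itemize}
\end{lem}

\begin{proof}
(I) $Q$ is concave in $m$. Its endpoint values $Q(\gamma,0)=\rho-\varphi(\gamma-R)$ and $Q(\gamma,1)=\alpha-\varphi(\gamma)$ are positive for $\gamma\in\Gamma$. If one of them vanishes at an endpoint of $\Gamma$, then $I$ tends to infinity there, by Fatou's lemma. This happens at $\gamma=0$. It also happens at the right endpoint, unless $R<r_1$ and $\rho>0$. In that case $\partial_\gamma Q(R,m)=-\varphi'(Rm)<0$, so $I'(R)>0$. The minimum is therefore attained inside $\Gamma$.

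(II) The solution of $\frac12\sigma^2R\,m'=Q(\gamma,m)$ with $m(0)=0$ has positive derivative until it reaches $1$, which it does at $\ell$. Put $z:=\gamma-R(1-m)$ and $\tilde f(y):=\exp\int_0^yz$. Then
\[
\mathcal A\tilde f/\tilde f=Q(\gamma,m)+\varphi(z)+vR(1-m)-\alpha=0.
\]
The initial conditions agree with \eqref{e:ode}, so $\tilde f=f$ and the claims follow.

(III) $I$ extends analytically to a complex disc around $\gamma^*$. It is not constant, since it is analytic and unbounded on $\Gamma$. The identity $f_\gamma'(I(\gamma)/R)=\gamma f_\gamma(I(\gamma)/R)$ holds for real $\gamma$ by (II), and hence on the disc. By the open mapping theorem, $I(\gamma)=\log k'$ has solutions that tend to $\gamma^*$ as $k'\uparrow k^{**}$. They are not real, because $I\geq\log k^{**}$ on $\Gamma$. Take the complex conjugate if necessary.
\end{proof}

\section{Solution to the main problem}\label{s:main}
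One might expect the lack of commitment to become gradually more costly as $k$ grows. In terms of the decay rate of $\Psi$, the regulator instead loses either nothing or the whole gain over the ban.

\begin{thm}[Main result]\label{t:main}
Let $\mu,\sigma,\alpha>0$, $\rho\geq0$ and $k>1$. Then $k^*<k^{**}<\infty$, and the following holds.
\begin{itemize}
\item[(I)] Suppose $k<k^{**}$.
\begin{itemize}
\item[(I.a)] If $k\leq k^*$, then the double barrier strategy is credible and $\Psi=\Psi^c=0$.
\item[(I.b)] If $k>k^*$, then from every $x>0$ there is a credible plan with $U_{0-}>0$ and $P_0<e^{-Rx}$. Moreover $\Psi>0$ and
\[
\lim_{x\to\infty}-\frac1x\log\Psi(x)=R^c\in(R,\infty).
\]
\end{itemize}
\item[(II)] Suppose $k\geq k^{**}$. Then, from every $x\geq0$, the ban is the only credible plan. In particular $\Psi(x)=e^{-Rx}$ and $V(x)=0$.
\end{itemize}
\end{thm}

The proofs of the next two corollaries are in the appendix.

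\begin{cor}\label{c:explicit}
If $\rho=\alpha$, then
\[
k^{**}=\Big(1-\frac{2r_2}{r_1}\Big)^{-2r_2/(r_1-r_2)}.
\]
If $\rho=0$, then with $\zeta:=\alpha\sigma^2/(2\mu^2)$,
\[
\log k^{**}=\min_{0<\beta<1\wedge(r_1/R)}\int_0^1\frac{dm}{\zeta m+(\beta+m)(1-\beta-m)}.
\]
\end{cor}

\begin{cor}\label{c:jump}
Let $\bar R:=R^c(k^{**})\in(R,\infty)$. For every $k<k^{**}$,
\[
\lim_{x\to\infty}-\frac1x\log\Psi(x)\geq\bar R,\qquad\liminf_{x\to\infty}\frac{V(x)}x\geq1-\frac R{\bar R}.
\]
For $k\geq k^{**}$ the two limits are $R$ and $0$. Both are therefore discontinuous at $k^{**}$.
\end{cor}

\begin{rem}\label{r:barrier}
In \cite[Theorem 4.1]{LL} the owner's reply to a constant payout barrier is either reflection at two barriers or reflection at an upper barrier without injections. The first reply is credible, since $U\geq0$ and $P=0$. The second is not credible from any $x>0$, since dividends without injections give $P_0>e^{-Rx}$. For $k>k^*$ only the second reply occurs. The plan behind (I.b) uses a payout barrier that moves.
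\end{rem}

\begin{proof}[Proof of Theorem \ref{t:main}]
For $k\leq k^*$ the double barrier strategy has $U_t=H(X_t)\geq0$ and $P_t=0$, which proves (I.a). Once (II) is proved, (I.a) at $k=k^*$ shows that $k^*<k^{**}$. We prove (II) in Part A and (I.b) in Parts B and C.

\medskip
\emph{Part A: only the ban is credible when $k\geq k^{**}$.}
Fix a credible plan. Let $\gamma=\gamma^*$, $\beta:=\gamma/R\in(0,1)$ and $\ell:=\log(k^{**})/R$.

\emph{Step 1: a change of variables.} Put $J_t:=e^{\gamma(\xi_t-X_t)}=e^{-\gamma(x+C_t-D_t)}$ and
\begin{equation}\label{e:AB}
A_t:=kJ_t\big(e^{\gamma U_t/k}-1\big),\qquad B_t:=J_t-e^{\gamma\xi_t}P_t^\beta.
\end{equation}
Conditions \eqref{e:O} and \eqref{e:R} say that $A\geq0$ and $B\geq0$. Both processes vanish at $\tau$ if $\tau<\infty$. By $X\geq0$ and \eqref{e:U},
\begin{equation}\label{e:ABbound}
A_t\leq ke^{\gamma\mu/\alpha}e^{\gamma\xi_t},\qquad B_t\leq e^{\gamma\xi_t}.
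\end{equation}
Write $dJ=dJ^D-dJ^C$, where the non-decreasing processes $J^D$ and $J^C$ record the changes of $J$ caused by dividends and by injections.

Let $u:=\gamma U/k\geq0$, so that $A=kJe^u-kJ$, and apply It\^o's formula with \eqref{e:U}. Observe:
\begin{itemize}
\item An injection leaves $Je^u$ unchanged, so it adds $k\,dJ^C$ to $A$.
\item A dividend adds $\big((k-1)e^u-k\big)dJ^D\geq-dJ^D$.
\item The quadratic variation term is non-negative.
\item The remaining drift is $\alpha kJue^u$. This is at least $\alpha(1+u/2)A$, because $ue^u\geq(1+u/2)(e^u-1)$ by comparison of power series.
\end{itemize}
With $c_0:=\alpha\gamma/(2k)$ we obtain
\begin{equation}\label{e:dA}
dA\succeq(\alpha+c_0U)A\,dt+k\,dJ^C-dJ^D.
\end{equation}
Next, $Z_t:=e^{-\rho t-R\xi_t}$ is a martingale, and
\[
Z_tB_t=Z_tJ_t-Z_t^{1-\beta}\big(e^{-\rho t}P_t\big)^\beta.
\]
The last term is a concave function of two non-negative martingales, and so a continuous supermartingale. Hence
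\begin{equation}\label{e:dB}
d(ZB)\succeq Z\,(dJ^D-dJ^C).
\end{equation}

\emph{Step 2: weights.} Let $\delta>0$ be small. Take $Y,L,K$ from \eqref{e:Y} with $Y_0=0$ and $\nu=v+\delta/R$. These processes do not depend on the plan. Set
\[
\pi_t:=e^{-(\alpha+\delta)t+RL_t},\qquad n_t:=e^{R(\ell-Y_t)}\in[1,k],\qquad\Pi_t:=\pi_te^{\gamma\xi_t}.
\]
The bound $n\leq k$ is where we use $k\geq k^{**}$. The choice of $\nu$ gives $\pi_tn_t=e^{R\ell+RK_t}Z_t$. So for $S:=\pi(A+nB)$, the product rule, \eqref{e:dA} and \eqref{e:dB} yield
\[
dS\succeq\pi\Big((c_0U-\delta)A\,dt+(k-n)\,dJ^C+(n-1)\,dJ^D+RA\,dL+RnB\,dK\Big).
\]
Only the first term can be negative, and only when $c_0U<\delta$. In that case $A\leq k(e^{2\delta/\alpha}-1)e^{\gamma\xi}$. Thus
\[
dS\succeq-\delta k(e^{2\delta/\alpha}-1)\,\Pi\,dt.
\]
By \eqref{e:ABbound} we have $0\leq S\leq c_1\Pi$ for a constant $c_1$. Also $S_\tau=0$ if $\tau<\infty$, and $\sup_{s\leq t}\Pi_s$ is integrable by Section \ref{s:prelim}. Localization and dominated convergence give, for every $t$,
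\begin{equation}\label{e:S0}
A_{0-}+k^{**}B_{0-}=S_{0-}\leq c_1\E\Pi_t+\delta k(e^{2\delta/\alpha}-1)\int_0^\infty\E\Pi_s\,ds.
\end{equation}

\emph{Step 3: the integral in \eqref{e:S0} is $O(1/\delta)$.} By \eqref{e:Y}, $\Pi_t=e^{\gamma Y_t}\Theta_t$, where
\[
\Theta_t:=\exp\big(-(\alpha+\delta-\gamma\nu)t+(R-\gamma)L_t+\gamma K_t\big).
\]
Let $f$ and $m$ be as in Lemma \ref{l:ode}(II). Put $w(y):=e^{2(\mu-v)y/\sigma^2}$ and
\[
\bar m:=\int_0^\ell mf^2w\,dy\Big/\int_0^\ell f^2w\,dy>0.
\]
Let $g$ solve $\mathcal Ag=(m-\bar m)f$ with $g(0)=g'(0)=0$. Then
\[
\tfrac12\sigma^2\big(w(g'f-gf')\big)'=(m-\bar m)f^2w.
\]
The right side integrates to zero over $[0,\ell]$, so $g'(\ell)=\gamma g(\ell)$ by \eqref{e:bc}. Hence $h:=f+\delta g$ satisfies $h'(0)=(\gamma-R)h(0)$ and $h'(\ell)=\gamma h(\ell)$. In It\^o's formula for $\Theta h(Y)$ the terms in $dL$ and $dK$ therefore vanish, and the drift is $\Theta$ times
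\[
\mathcal Ah-\frac\delta R\big(h'+(R-\gamma)h\big)=\delta(m-\bar m)f-\delta mf+O(\delta^2)=-\delta\bar mf+O(\delta^2),
\]
uniformly on $[0,\ell]$. For small $\delta$ we have $h>0$, and the last expression is at most $-c_2\delta$ with $c_2>0$ independent of $\delta$. It follows that $c_2\delta\int_0^\infty\E\Theta_s\,ds\leq h(0)=1$. Since $\Pi\leq e^{\gamma\ell}\Theta$, the claim is proved.

\emph{Step 4: conclusion.} Step 3 also gives $\liminf_{t\to\infty}\E\Pi_t=0$. So the left side of \eqref{e:S0} is $O(\delta)$, and letting $\delta\downarrow0$ yields $A_{0-}=B_{0-}=0$. The same argument, started at a fixed time $t$ and with conditional expectations, gives $A_t=B_t=0$ on $\{t<\tau\}$. By right-continuity, $U=0$ and $P=e^{-RX}$ up to $\tau$.

Now \eqref{e:U} shows that $D-kC$ is a continuous local martingale of finite variation, so $D=kC$. Moreover $Z_te^{-R(x+C_t-D_t)}=e^{-\rho t}P_t$ is a continuous martingale, which forces $C=D$. As $k>1$, we get $C=D=0$ on $[0,\tau]$.

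\medskip
\emph{Part B: a credible plan when $k<k^{**}$.}

\emph{Step 1: two functions.} Take $k'\in(k,k^{**})$, and let $\gamma$ and $\ell$ be as in Lemma \ref{l:ode}(III). Define
\[
g_1:=f'+(R-\gamma)f,\qquad g_2(y):=e^{-R(\ell-y)}\big(\gamma f(y)-f'(y)\big).
\]
Then $g_1(0)=g_2(\ell)=0$, and differentiation gives
\begin{equation}\label{e:ident}
(g_1'-\gamma g_1)+e^{R(\ell-y)}(g_2'-\gamma g_2)=0.
\end{equation}
The quotients $h_1(y):=g_1(y)/y$ and $h_2(y):=g_2(y)/(\ell-y)$ are smooth on $[0,\ell]$. In the limit $k'=k^{**}$, $\gamma=\gamma^*$, we have $g_1=Rmf$ and $g_2=Re^{-R(\ell-y)}(1-m)f$, so both quotients are strictly positive on $[0,\ell]$ by Lemma \ref{l:ode}(II). By continuity we can fix $k'$ so that $\re h_1>0$ and $\re h_2>0$ on $[0,\ell]$.

Let $\Lambda>0$ be the least number with $e^{i\Lambda\im\gamma}=-1$, and let $a_0>\Lambda$ and $\varepsilon>0$. On the rectangle $\mathcal S:=[a_0-\Lambda,a_0+\Lambda]\times[0,\ell]$ put
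\[
p_j(a,y):=\varepsilon\re\big(e^{\gamma(a-a_0)}h_j(y)\big),\qquad j=1,2.
\]
These functions are positive at $a=a_0$ and negative at $a=a_0\pm\Lambda$. Extend them smoothly to $\mathbb R\times[0,\ell]$ so that they are negative outside $\mathcal S$. Set
\[
u:=y\,p_1,\qquad z:=(\ell-y)\,p_2,\qquad \mathcal G:=v\,\partial_a+(\mu-v)\partial_y+\tfrac12\sigma^2\partial_y^2.
\]
Since $\mathcal Af=\mathcal Af'=0$ and $\alpha-Rv=\rho$, we have on $\mathcal S$
\begin{equation}\label{e:pde}
\mathcal Gu=\alpha u,\qquad(\mathcal G-\rho)\big(e^{-R(a+y)}z\big)=0,\qquad(\mathcal G-\rho)e^{-R(a+y)}=0,
\end{equation}
and the last identity holds everywhere. On $\mathcal S$, \eqref{e:ident} gives
\begin{equation}\label{e:edges}
z_a-z_y=p_1/k'\ \text{ at }y=0,\qquad u_y-u_a=p_2\ \text{ at }y=\ell.
\end{equation}
Let $\lambda:=\sqrt{k/k'}<1$. Fix $\varepsilon$ so small that, on $\mathcal S$,
\begin{equation}\label{e:small}
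Rz\leq1,\qquad1-Rz+z_a\geq\lambda,\qquad1-\lambda u_a\geq\lambda.
\end{equation}

\emph{Step 2: the plan.} Define the bounded Lipschitz functions
\[
\theta_C(a):=\frac{\lambda\,p_1(a,0)^+}{k}=\frac{p_1(a,0)^+}{\lambda k'},\qquad\theta_D(a):=p_2(a,\ell)^+.
\]
Take $Y,L,K$ from \eqref{e:Y} with $Y_0=\ell/2$ and $\nu=v$. Let $a_t$ be the pathwise solution, started at $a_0$, of
\[
da_t=v\,dt-\big(1-\theta_C(a_t)\big)dL_t+\big(1-\theta_D(a_t)\big)dK_t,
\]
and set
\begin{equation}\label{e:plan}
dC_t:=\theta_C(a_t)\,dL_t,\qquad dD_t:=\theta_D(a_t)\,dK_t.
\end{equation}
This is a plan from $x=a_0+\ell/2$, and $X_t=a_t+Y_t$. If $\tau<\infty$ then $a_\tau\leq0$, so $u^+=z^+=0$ at $\tau$.

Below, all functions are evaluated at $(a_t,Y_t)$. By Tanaka's formula for $p_1^+$ and the product rule, $du^+=d(Yp_1^+)$ equals $\one_{\{p_1>0\}}du$ plus the increment of a non-decreasing process. In the same way $dz^+$ equals $\one_{\{p_2>0\}}dz$ plus such an increment.

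\emph{Step 3: the owner's constraint.} Consider
\[
\lambda e^{-\alpha t}u^++\int_0^te^{-\alpha s}(dD_s-k\,dC_s).
\]
Its $dt$-term vanishes by \eqref{e:pde}. Omitting the factor $e^{-\alpha t}$, we find:
\begin{itemize}
\item The coefficient of $dL$ is $\lambda p_1^+-k\theta_C=0$, since $u_a=0$ and $u_y=p_1$ at $y=0$.
\item Where $p_1\leq0$, the coefficient of $dK$ is $\theta_D\geq0$. Where $p_1>0$, it is
\[
\lambda\big(-u_y+(1-\theta_D)u_a\big)+\theta_D=-\lambda p_2+p_2^+(1-\lambda u_a)\geq0,
\]
by \eqref{e:edges} and \eqref{e:small}.
\end{itemize}
The martingale part is bounded in $L^2$, and $u^+$ is bounded and vanishes at a finite $\tau$. Hence $U_t\geq\lambda u^+(a_t,Y_t)\geq0$.

\emph{Step 4: the regulator's constraint.} Let $\bar P_t:=e^{-RX_t}(1-Rz^+)\geq0$, and consider $e^{-\rho t}\bar P_t$. Its $dt$-term vanishes by \eqref{e:pde}, and the term from Tanaka's formula is non-increasing. Omitting the negative factor $-Re^{-\rho t-RX_t}$, we find:
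\begin{itemize}
\item The coefficient of $dK$ is $p_2^+-\theta_D=0$, since $z=z_a=0$ and $z_y=-p_2$ at $y=\ell$.
\item Where $p_2\leq0$, the coefficient of $dL$ is $\theta_C\geq0$. Where $p_2>0$, it is
\[
\theta_C(1-Rz)+z_y-(1-\theta_C)z_a=\theta_C(1-Rz+z_a)-p_1/k'\geq0,
\]
by \eqref{e:edges} and \eqref{e:small}.
\end{itemize}
So $e^{-\rho t}\bar P_t$ is a non-negative supermartingale up to $\tau$, with $\bar P_\tau=1$ if $\tau<\infty$. Hence $P_t\leq\bar P_t\leq e^{-RX_t}$.

The plan is thus credible. Since $u$ and $z$ are positive at $(a_0,\ell/2)$, it has $U_{0-}>0$ and $P_0<e^{-Rx}$. This covers every $x>\Lambda+\ell/2$. From a smaller $x>0$, make no payments until $X$ reaches such a level, and then start the plan. The level is reached before $\tau$ with positive probability, and $e^{-\rho t-RX_t}$ is a martingale in the meantime. Credibility and both strict inequalities are therefore preserved.

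\medskip
\emph{Part C: the exponent when $k^*<k<k^{**}$.}
Lemma \ref{l:commit}(I) gives $\Psi\geq\Psi^c>0$. By \eqref{e:concat}, $-\log\Psi$ is superadditive. So $R':=\lim_{x\to\infty}-x^{-1}\log\Psi(x)$ exists and equals the supremum over $x>0$. Clearly $R'\leq R^c$, and Part B gives $R'>R$.

Fix $x$ and $\eta$, and take the plan and the constant $N$ of Lemma \ref{l:commit}(II). Because $R'>R$, we have $\Psi(y)<e^{-Ry}/N$ for all large $y$. For such $y$, concatenate this plan with any credible plan from $y$ whose loss is at most $e^{-Ry}/N$. The result is voluntary, and during its first stage \eqref{e:concat} gives
\[
P_t\leq Ne^{-R(X_t-y)}\,e^{-Ry}/N=e^{-RX_t}.
\]
It is therefore credible, and
\[
\Psi(y+x+\mu/\alpha)\leq\big(\Psi^c(x)+\eta\big)\Psi(y)\qquad\text{for all large }y.
\]
Iterating gives $R'\geq-\log(\Psi^c(x)+\eta)/(x+\mu/\alpha)$. Letting $\eta\downarrow0$ and then $x\to\infty$, we obtain $R'\geq R^c$.
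\end{proof}

\subsection{Numerical illustration}
We take $\sigma^2=0.15$ and $\alpha=0.05$. The row $\mu=0.04$ is the example of \cite{LL}. The values of $k^{**}$ come from Corollary \ref{c:explicit}, and all thresholds are rounded to two decimals.
\begin{center}
\begin{tabular}{c|ccc}
$\mu$ & $k^*$ & $k^{**}$ for $\rho=0$ & $k^{**}$ for $\rho=\alpha$\\ \hline
0.01 & 1.01 & 1.14 & 3.70\\
0.02 & 1.05 & 1.49 & 4.67\\
0.04 & 1.22 & 2.92 & 7.81
\end{tabular}
\end{center}
Suppose that $k=1.25$ and that the regulator minimizes the ruin probability. Under any constant payout barrier, all three companies go bankrupt with probability one. The two more profitable companies admit credible plans that pay dividends and are safer than the ban. For the least profitable one the ban is the only credible plan, and its value is zero whatever its surplus.

\section{Conclusions and future research}\label{s:concl}
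In \cite{LL}, a regulator who is too strict loses the owner's support. Theorem \ref{t:main} says when a regulator with discretion can refrain from being too strict. For $k\leq k^*$ a constant barrier suffices, because the owner's support removes all risk. For $k^*<k<k^{**}$ the outcome of a constant barrier is not credible, but the plan \eqref{e:plan} is. In that plan the owner covers a fraction of the losses at a moving floor $a_t$, and receives a fraction of the gains at the payout barrier $a_t+\ell$. Part C then uses the benefit of this modest arrangement as a stake, which the regulator would forfeit by breaking a larger promise. This is why any cooperation at all is enough to reach the exponent $R^c$.

For $k\geq k^{**}$ there is no such stake. A legal limit on the regulator's power to stop dividends can then make the company safer, since $R^c>R$.

It remains open to find $\Psi$ and a best credible plan for $k^*<k<k^{**}$. Other natural questions concern a regulator who also values dividends, bans of limited duration, and renegotiation. Surplus processes with downward jumps need a new argument, because Part A uses that the loss under the ban is exactly exponential.

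\section{Appendix}
\textbf{Proof of Lemma \ref{l:commit}(I).}
By \eqref{e:H}, $h_0:=-H(0)>0$. Put $\kappa_0:=k/h_0$. For $a\in[0,x]$ let $a_t:=a\wedge\inf_{s\leq t}X_s$ and
\[
G_t:=e^{-\alpha t-\kappa_0a_t}\big(U_t-H(X_t-a_t)\big).
\]
Apply It\^o's formula and omit the exponential factor. The coefficients of $dt$, $dC$ and $dD$ are $\alpha H-\mu H'-\frac12\sigma^2H''$, $k-H'$ and $H'-1$. The process $a_t$ decreases only when $X_t=a_t$, so the coefficient of $-da_t$ is $\kappa_0(U+h_0)-H'(0)=\kappa_0U$. All four coefficients are non-negative, also along lump sums. Hence $dG\succeq0$.

The bounds in Section \ref{s:prelim} give $G_t\leq e^{-\alpha t}(x+\mu/\alpha+h_0)$. Also $G_\tau=h_0e^{-\alpha\tau}$ if $\tau<\infty$. By localization and Fatou's lemma,
\[
e^{-\kappa_0a}\big(U_{0-}-H(x-a)\big)\leq h_0\,\E e^{-\alpha\tau}.
\]
Choose $a:=x\wedge(x-U_{0-}+\mu/\alpha+h_0)$, which is non-negative by \eqref{e:U}. Then $U_{0-}-H(x-a)\geq h_0$. For $a=x$ this follows from $U_{0-}\geq0$, and otherwise from $H(y)\leq y+\mu/\alpha$. Thus
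\[
\E e^{-\alpha\tau}\geq e^{-\kappa_0(x-U_{0-}+\mu/\alpha+h_0)}.
\]
Finally $P_0\geq(\E e^{-\alpha\tau})^{1\vee(\rho/\alpha)}$, by monotonicity if $\rho\leq\alpha$ and by Jensen's inequality otherwise. This proves the claim at time $0-$. The same argument with conditional expectations proves it at each fixed time, and right-continuity extends it to all times. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{l:commit}(II).}
Take a voluntary plan from $x$ with $P_0<\Psi^c(x)+\eta/2$. For integers $j>x$ let
\[
T_j:=j\wedge\inf\{t:X_{t\wedge\tau}>j\},\qquad T:=\tau\wedge T_j.
\]
Then $T_j\to\infty$ a.s. Define a new plan from $x+\mu/\alpha$, whose processes carry a tilde. It makes the same payments on $[0,T]$, pays the additional dividend $U_T$ at $T$, and makes no later payments. By \eqref{e:U}, $\tilde X_T=X_T+\mu/\alpha-U_T\geq0$. We have $\tilde U=U$ before $T$ and $\tilde U=0$ from $T$ on, so the new plan is voluntary.

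From $T$ on, $\tilde P=e^{-R\tilde X}$. Before $T$, we have $\tilde P\leq1$ and $\tilde X\leq j+\mu/\alpha$. The second inequality of the lemma therefore holds with $N=e^{R(j+\mu/\alpha)}$. Moreover,
\[
\tilde P_0\leq P_0+\E\Big(e^{-\rho T_j-R(X_{T_j}+\mu/\alpha-U_{T_j})}\one_{\{T_j<\tau\}}\Big).
\]
The integrand is at most $1$. It clearly tends to $0$ if $\rho>0$ or $\tau<\infty$. If $\rho=0$, then $P_t\to0$ a.s.\ on $\{\tau=\infty\}$ by martingale convergence. Part (I) then gives $X_t-U_t\to\infty$ on this event, so the integrand again tends to $0$. It remains to take $j$ large. \qed

\medskip
\noindent\textbf{Proof of Corollary \ref{c:explicit}.}
If $\rho=\alpha$, then $R=-r_2>r_1$ and $Q=\frac12\sigma^2(r_1-z)(z+R)$ with $z=\gamma-R(1-m)$. Integration gives
\[
I(\gamma)=\frac R{r_1+R}\log\frac{(R+\gamma)(R+r_1-\gamma)}{\gamma(r_1-\gamma)}.
\]
This function is convex on $(0,r_1)$ and symmetric about $r_1/2$, so it is minimal there. If $\rho=0$, then $R=2\mu/\sigma^2$ and $\varphi(z)=\frac12\sigma^2z(z+R)$, and the formula follows by putting $\gamma=\beta R$ in \eqref{e:k2}. \qed

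\medskip
\noindent\textbf{Proof of Corollary \ref{c:jump}.}
The statements about $\bar R$ and $\Psi$, and the case $k\geq k^{**}$, follow from Theorems \ref{t:commit} and \ref{t:main}. Let $k<k^{**}$ and $\vartheta\in(R/\bar R,1)$. For large $x$ there is a credible plan from $\vartheta x$ with $P_0<e^{-Rx}$. Adding the dividend $(1-\vartheta)x$ at time $0$ gives a plan from $x$ that satisfies \eqref{e:O} and \eqref{e:R}, also at time $0-$. Hence $V(x)\geq(1-\vartheta)x$. Let $\vartheta\downarrow R/\bar R$. \qed

\end{document}
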